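\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\mc}[1]{\mathcal{#1}}

\title{Departure Time Choice with Monotone Heterogeneity:\\ A Short Proof of Instability under Ordered Local Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider Vickrey's bottleneck with a continuum of travelers whose earliness penalties rise, and whose lateness penalties fall, continuously along a single index. Bar-Gera, Boyles and Ravner showed that its equilibrium is unstable: no discrete day-to-day rule that preserves the traveler order and follows local cost pressure attracts all nearby queueing profiles. (Profiles are continuous, piecewise smooth and supported on the equilibrium arrival window, and distance is uniform.) This paper gives a shorter proof of their theorem, with no additional assumptions. The argument runs backward by one day: a uniform bound on tomorrow's deviation from equilibrium is a barrier that today's deviation cannot cross. We also give short proofs of equilibrium existence and uniqueness, so nothing is assumed from the original paper.
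\end{abstract}

\section{Introduction}

The bottleneck model of \citet{vickrey69} describes an equilibrium in departure times, but does not say how travelers would reach it. Many natural adjustment rules fail to do so. \citet{bbr26}, henceforth BBR, asked whether heterogeneous schedule preferences remove the difficulty. They considered a population in which greater aversion to earliness goes with smaller aversion to lateness. Their main theorem says that no \emph{ordered local pressure-related} (OLP) process converges to the equilibrium from every nearby admissible queueing profile.

Their proof, the only earlier one we know of, uses seven lemmas.\footnote{Numbering and comparisons refer to the April 2026 arXiv version of BBR, in which the main theorem is Theorem~3.} Five serve to identify the equilibrium. The sixth builds a small admissible perturbation. The seventh shows that the uniform distance from equilibrium never decreases. It locates the first time of largest deviation, separates two cases by sign, examines the slope just before that time, and passes to a limit using continuity of the next day's profile.

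We obtain the same inequality by reasoning in the opposite direction. Suppose that tomorrow every traveler's delay is within $r$ of its equilibrium value. Anyone farther away today must then move toward equilibrium, and the pressure condition permits this only where the size of today's deviation is not increasing with arrival time. The deviation is zero for the first traveler, so it can never climb above $r$. This treats both signs together and involves neither a maximizing time nor a limit. It also avoids a step of the original proof that needs a minor repair (Appendix~\ref{sec:slope}).

The supporting material becomes shorter too. A multiple of the equilibrium profile serves as the perturbation. Uniqueness follows from adding two optimality inequalities and integrating, in place of four lemmas on the order, support and shape of an equilibrium.

\section{Literature review}

The static problem has a linear programming structure. \citet{iryo07} gave an equivalent linear program whose dual variables include the queueing delays. \citet{aka21} developed this formulation in continuous time, and explained the sorting of heterogeneous travelers through the Monge property of schedule costs. Section~\ref{sec:equilibrium} borrows both ideas. Its existence proof is the usual Monge, or single-crossing, calculation, and its uniqueness proof is a complementary slackness calculation written out directly.

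On the dynamic side, \citet{depalma00} observed persistent oscillations in simulations. \citet{iryo19} proved instability for replicator dynamics, and \citet{guo18} obtained negative results for several other adjustment processes. \citet{lamotte21} related such behavior to a failure of monotonicity of the cost mapping. Stable processes also exist: \citet{jin21} gives one for homogeneous travelers, based on shifts between adjacent time intervals.

The closest work is BBR, to whom the model, the definitions and the results reproved here are due. We also take from them the formula for the equilibrium, the observation that pressure is the slope of the deviation, and the choice of uniform distance as the monotone quantity. Barrier arguments are standard in the theory of differential inequalities \citep{walter70}. The contribution of this paper is only the shorter route to the theorem.

\section{Model and notation}
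\label{sec:model}

Travelers $n\in[0,N]$ pass through a bottleneck of capacity $s>0$, and all would like to arrive at time $0$. Arrival times lie in the horizon $H=[-N/s,N/s]$. The earliness and lateness penalties are continuous functions
\[
\beta:[0,N]\to(0,1)\ \text{nondecreasing},\qquad
\gamma:[0,N]\to(0,\infty)\ \text{nonincreasing}.
\]
We call $(\beta,\gamma,N,s)$ a \emph{problem instance}. BBR specify $\beta$ and $\gamma$ as scaled quantile functions and take them to be strictly monotone in their analysis. We need strictness only for uniqueness of the traveler order.

If $Q(t)$ is the queueing delay associated with arrival at $t$, the cost of that arrival time to traveler $n$ is
\[
C_n(t\mid Q)=Q(t)+\sigma_n(t),\qquad
\sigma_n(t)=\beta(n)[-t]^++\gamma(n)[t]^+ ,
\]
where $[x]^+=\max\{x,0\}$. To handle early and late arrivals together, put
\[
p_n(t)=\begin{cases}\beta(n)&t<0,\\-\gamma(n)&t\ge0.\end{cases}
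\]
Then $\sigma_n'(t)=-p_n(t)$ for $t\ne0$, and $p_n(t)$ is nondecreasing in $n$.

A \emph{feasible state} consists of a profile $Q:H\to[0,\infty)$ and a measurable assignment of arrival times $\theta:[0,N]\to H$ that obey the rules of the queue:
\begin{description}
\item[First-in, first-out.] $Q(t_2)-Q(t_1)<t_2-t_1$ whenever $t_1<t_2$.
\item[Capacity.] Arrivals occur at a rate $\rho\le s$. That is, $\int_0^N h(\theta(n))\,dn=\int_H h\rho$ for every bounded Borel function $h$.
\item[Active queue.] If $Q(t)>0$, then some traveler arrives at $t$, and $\rho(t)=s$.
\end{description}

\begin{definition}
A feasible state $(Q,\theta)$ is an \emph{equilibrium} if $\theta(n)$ minimizes $C_n(\cdot\mid Q)$ over $H$ for every $n\in[0,N]$.
\end{definition}

\section{Equilibrium existence and uniqueness}
\label{sec:equilibrium}

We first write down the solution found by BBR. By the intermediate value theorem, some $N_1\in(0,N)$ satisfies $\int_0^{N_1}\beta=\int_{N_1}^N\gamma$. Let travelers arrive in order and at capacity, with traveler $N_1$ on time:
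\[
\hat\theta(n)=(n-N_1)/s,\qquad
\mc T=[\tau_s,\tau_e]=[\hat\theta(0),\hat\theta(N)].
\]
The traveler arriving at $t\in\mc T$ is $\hat n(t)=N_1+st$. Define
\begin{equation}
\label{eqn:profile}
\hat Q(t)=\int_{\tau_s}^t p_{\hat n(v)}(v)\,dv\quad(t\in\mc T),
\qquad \hat Q(t)=0\quad(t\in H\setminus\mc T).
\end{equation}
This profile rises strictly on $[\tau_s,0]$ and falls strictly on $[0,\tau_e]$, ending at zero by the choice of $N_1$. It is continuous and piecewise continuously differentiable, with slope less than~$1$. Hence $(\hat Q,\hat\theta)$ is feasible.

For any profile $Q$ that is differentiable at a point $t\in(\tau_s,\tau_e)\setminus\{0\}$, formula~\eqref{eqn:profile} gives
\begin{equation}
\label{eqn:slope}
C_{\hat n(t)}'(t\mid Q)=Q'(t)-p_{\hat n(t)}(t)=(Q-\hat Q)'(t),
\end{equation}
where the derivative on the left is taken with the traveler held fixed.

\begin{theorem}
\label{thm:existence}
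For every problem instance, $(\hat Q,\hat\theta)$ is an equilibrium. If $\beta$ and $\gamma$ are strictly monotone, $\hat\theta(n)$ is the only minimizer of $C_n(\cdot\mid\hat Q)$.
\end{theorem}

\begin{proof}
A time outside $\mc T$ costs strictly more than the nearer endpoint of $\mc T$, since neither has a queue and the endpoint is closer to $0$. For $u\in\mc T$,
\[
C_n(u\mid\hat Q)-C_n(\hat\theta(n)\mid\hat Q)
=\int_{\hat\theta(n)}^{u}\bigl[p_{\hat n(v)}(v)-p_n(v)\bigr]\,dv\ \ge0,
\]
because the integrand is nonpositive to the left of $\hat\theta(n)$ and nonnegative to its right. Under strict monotonicity these signs are strict.
\end{proof}

The next result justifies speaking of \emph{the} equilibrium profile. It plays no other part in the instability proof.

\begin{theorem}
\label{thm:uniqueness}
For every problem instance, each equilibrium $(Q,\theta)$ has $Q=\hat Q$. If $\beta$ and $\gamma$ are strictly monotone, it also has $\theta=\hat\theta$.
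\end{theorem}

\begin{proof}
Every $\sigma_n$ is Lipschitz with constant $L=\max\{1,\gamma(0)\}$. So is $Q$: the inequality $Q(t)-Q(u)\le L|t-u|$ is trivial when $Q(t)=0$, and otherwise holds because the traveler arriving at $t$ does not prefer $u$.

Since both states are equilibria, the quantities
\[
A(n)=C_n(\hat\theta(n)\mid Q)-C_n(\theta(n)\mid Q),\qquad
B(n)=C_n(\theta(n)\mid\hat Q)-C_n(\hat\theta(n)\mid\hat Q)
\]
are nonnegative. Schedule costs cancel in their sum. Integrating, and using $\rho Q=sQ$ and $\rho\le s$, we get
\begin{align*}
0\le\int_0^N(A+B)
&=s\int_{\mc T}(Q-\hat Q)-\int_H\rho\,(Q-\hat Q)\\
&=-s\int_{H\setminus\mc T}Q-\int_{\mc T}(s-\rho)\hat Q\ \le0.
\end{align*}
Thus the continuous function $Q$ vanishes outside $\mc T$ and at $\tau_s$, and $A=0$ almost everywhere. The latter says that almost every $t\in\mc T$ minimizes $C_{\hat n(t)}(\cdot\mid Q)$. A Lipschitz function is differentiable almost everywhere and is the integral of its derivative. So \eqref{eqn:slope} gives $(Q-\hat Q)'=0$ almost everywhere on $\mc T$, and hence $Q=\hat Q$. The claim about $\theta$ now follows from Theorem~\ref{thm:existence}.
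\end{proof}

\section{Equilibrium instability: discrete dynamics}
\label{sec:instability}

We recall the dynamics studied by BBR and then prove their main theorem.

\subsection{The class of dynamic processes}

Travelers keep the equilibrium order and arrival window, so on every day traveler $\hat n(t)$ arrives at time $t$. A day is therefore described by its queueing profile.

\begin{definition}
The class $\mc Q$ of \emph{admissible profiles} consists of the continuous, piecewise continuously differentiable functions on $\mc T$ that vanish at $\tau_s$ and $\tau_e$, are positive in between, and satisfy first-in, first-out. Distance is measured by $d(Q_1,Q_2)=\max_{\mc T}|Q_1-Q_2|$.
\end{definition}

A traveler whose cost is increasing at her arrival time has reason to leave earlier. As her place in the order is fixed, doing so only lengthens her wait. Likewise, a decreasing cost prompts a later departure and a shorter wait.

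\begin{definition}
A map $Y:\mc Q\to\mc Q$ is \emph{ordered local pressure-related (OLP)} if
\begin{equation}
\label{eqn:olp}
\bigl[Y(Q)(t)-Q(t)\bigr]\,C_{\hat n(t)}'(t\mid Q)\ge0
\end{equation}
for every $Q\in\mc Q$ and every $t\in(\tau_s,\tau_e)\setminus\{0\}$ at which $Q$ is differentiable.
\end{definition}

We impose nothing at the endpoints or at the kink of the schedule cost, which can only enlarge the class.

\begin{definition}
A map $Y:\mc Q\to\mc Q$ is \emph{converging} if $Y(\hat Q)=\hat Q$ and, for some $\epsilon>0$, every $Q\in\mc Q$ with $d(Q,\hat Q)<\epsilon$ satisfies $d(Y^k(Q),\hat Q)\to0$ as $k\to\infty$. The equilibrium is \emph{unstable} with respect to a class of maps if none of them is converging.
\end{definition}

\subsection{Instability of OLP dynamics}

\begin{theorem}
\label{thm:main}
For every problem instance, every OLP map $Y$ and every $Q\in\mc Q$,
\begin{equation}
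\label{eqn:main}
d(Q,\hat Q)\le d(Y(Q),\hat Q).
\end{equation}
The unique equilibrium profile $\hat Q$ is unstable with respect to the class of OLP maps.
\end{theorem}

\begin{proof}
Let $e=Q-\hat Q$ and $f=Y(Q)-\hat Q$ be the deviations today and tomorrow, and let $r=\max|f|$. By \eqref{eqn:slope} and \eqref{eqn:olp}, outside a finite set of times,
\[
(f-e)\,e'\ge0 .
\]
Where $|e|>r$, the factor $f-e$ is nonzero and opposite in sign to $e$, so this inequality gives $(e^2)'=2ee'\le0$.

Suppose that $|e(b)|>r$ for some $b$. Since $e$ is continuous and $e(\tau_s)=0$, there is a last time $a<b$ with $|e(a)|\le r$. Then $|e|>r$ on $(a,b]$, so $e^2$ is nonincreasing on $[a,b]$. Hence $|e(b)|\le|e(a)|\le r$, a contradiction. This proves~\eqref{eqn:main}.

It follows that no orbit starting at $Q\ne\hat Q$ converges to $\hat Q$. The profiles $\lambda\hat Q$ with $0<\lambda<1$ are admissible, differ from $\hat Q$, and tend to it as $\lambda\to1$. So $Y$ is not converging.
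\end{proof}

\section{Discussion}

The proof of \eqref{eqn:main} uses only one property of tomorrow's profile besides the pressure condition, namely the bound $|f|\le r$. Its continuity is not needed. Today's deviation must start at zero, and must be regular enough that $(e^2)'\le0$ makes $e^2$ nonincreasing. The same proof therefore covers absolutely continuous profiles, with \eqref{eqn:olp} required only almost everywhere. Since it compares just two consecutive days, it also covers rules that change from day to day or depend on the past, provided each step satisfies~\eqref{eqn:olp}.

The penalties enter the proof of \eqref{eqn:main} only through \eqref{eqn:slope}. Constant $\beta$ and $\gamma$ are allowed throughout, so Theorem~\ref{thm:main} includes OLP dynamics for homogeneous travelers, a case BBR note in their discussion.

Instability here means failure to return to equilibrium. The distance need not grow, as the identity map is OLP. Nothing is claimed for processes that reorder travelers, move the arrival window or violate~\eqref{eqn:olp}.

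\section{Concluding remarks}

The theorem of Bar-Gera, Boyles and Ravner comes down to two facts about OLP dynamics. A traveler's deviation can be corrected only where its size is not increasing along the arrival order, and the first traveler's deviation is zero. A band around the equilibrium profile can therefore never be entered from outside. A process that converges from all nearby profiles must give up at least one of these two properties.

\appendix

\section{The slope before a first maximum}
\label{sec:slope}

This appendix is not used in the proofs above. In proving their Lemma~7, BBR infer that $e'>0$ on a whole interval $(t^*-\delta,t^*)$ when the deviation $e$ first attains its positive maximum at $t^*$. This can fail for an admissible profile.

Take $t^*\in(\tau_s,0)$, write $x=t^*-t$, and set
\[
w(t)=\chi(t)\bigl[1-x^4\bigl(2+\sin(1/x)\bigr)\bigr],\qquad w(t^*)=1.
\]
Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near $t^*$ and supported in $(\tau_s,0)\cap\{|x|<1/2\}$. The function $w$ is nonnegative and continuously differentiable, and attains its maximum only at $t^*$. Since $\hat Q'\le\beta(N)<1$, the profile $\hat Q+\eta w$ is admissible for small $\eta>0$. Yet at $x=1/(2\pi j)$, for all large integers $j$, we have $w'(t)=8x^3-x^2<0$.

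Their argument is easily repaired. The mean value theorem supplies a sequence of times increasing to $t^*$ at which $e'>0$, and the limit can be taken along that sequence. The proof of Theorem~\ref{thm:main} does not need this step.

\end{document}
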